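# Online Mirror Descent Converges in Crowd-Averse Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online mirror descent (OMD) is a standard solver for monotone mean-field games. Its convergence has been proved in continuous time. Discrete-time analyses modify the algorithm or assume bounded rewards, which excludes the logarithmic crowd aversion of the usual benchmarks. We prove that the unmodified algorithm converges in these games with a constant step size. Over $K$ iterations, its average KL divergence from the equilibrium flow is $\tilde O(1/K)$, with constants polynomial in the horizon and polylogarithmic in the number of states. The same argument shows that natural policy gradient maximizes every smooth concave utility at a last-iterate rate $O(1/K)$, independently of the number of states and of the initial distribution. Finally, we show that smoothness relative to entropy, which suffices for mirror descent on occupancy measures, does not suffice for this algorithm.

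## 1 Introduction

Natural policy gradient (NPG) evaluates the current policy and then takes a softmax step in every state [10]. For a fixed reward it is well understood. With a constant step size it converges at rate $O(1/K)$, and the bound involves neither the number of states nor the coverage of the initial distribution [1].

Mean-field games [12] are solved with the same iteration, known there as online mirror descent (OMD) [21]. The reward now depends on the distribution of the population and is recomputed after every step. In the usual benchmarks it contains a crowd-aversion term $-\alpha\log\rho(s)$, where $\rho(s)$ is the mass at state $s$ [21, 22]. OMD scales to very large games of this kind and underlies deep solvers [13]. The convergence theorem of Pérolat et al. [21], however, concerns a continuous-time limit and gives no rate. To our knowledge, convergence of the discrete-time algorithm on these games has remained open.

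There are two obstacles. First, a discrete step differs from a mirror descent step on occupancy measures by a penalty at every state. The penalty must be controlled where the *equilibrium* has mass, and the current policy may almost never go there. Second, the reward is unbounded at exactly these states, so a small step size does not guarantee a small step.

Our main result is that OMD converges at rate $\tilde O(1/K)$ in finite-horizon monotone games with logarithmic crowd aversion (Proposition 2). The game need not have a potential, and the algorithm uses no regularization or clipping. The proof restarts the iterates from the equilibrium flow and compares the restarted occupancies in relative entropy. It handles the unbounded part of the reward by showing that rare states cannot gain mass too quickly.

Beyond games, the argument extends the dimension-free rate of NPG from linear rewards to smooth concave utilities (Proposition 5). The extension has a limit: for utilities that are only smooth relative to entropy, NPG can converge to a suboptimal value (Proposition 6).

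## 2 Related work

*Learning in monotone games.* Fictitious play [22] and OMD [21] converge in continuous time. Discrete-time guarantees add policy regularization [23, 24], use an outer proximal loop [9], or project onto the occupancy polytope [8]. They assume bounded or Lipschitz rewards. For bounded rewards, the regret analysis of [5] applies to OMD itself. It gives average regret $O(1/\sqrt K)$ with a step size of order $1/\sqrt K$.

*Concave utilities.* Maximizing a concave function of the occupancy is a potential mean-field game [6]. Frank–Wolfe methods call a planner at every step, and handle entropy by smoothing it [7]. The policy gradient rates of [25] depend on the conditioning of the map from parameters to occupancies. Müller and Montúfar [19] prove an $O(1/t)$ rate for the NPG flow. Zhou et al. [26] obtain $\tilde O(1/K)$ for smooth multi-objective utilities with a regularized double-loop variant. Sample complexity under function approximation is studied in [14]. Our rates are for the plain iteration with exact policy evaluation.

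*Mirror descent on occupancies.* Mirror descent with the conditional entropy [20] is implemented by soft dynamic programming [18]. That method backs up the soft value of the new policy, whereas OMD evaluates the old one. Milosevic et al. [17] show that state entropy is smooth relative to the conditional entropy, with a constant quadratic in the horizon. They deduce an $O(1/K)$ rate for that method from [3, 16]. Lemma 1 is a version of their inequality for arbitrary start measures, with a linear constant. Related $\ell_1$ bounds appear in [15, 18]. Restarting from the comparator's state distribution is due to Agarwal et al. [1], who use it for a fixed reward.

## 3 Crowd-Averse Mean-Field Games

### 3.1 Occupancies and equilibria

There are $S$ states, $A\ge2$ actions, an initial distribution $w_0$ and a substochastic kernel $P$. We consider two models.

- In the *layered* model, the states are partitioned into layers $1,\dots,H$. The process starts in layer 1, advances one layer per step, and stops after layer $H$. Thus $S$ counts time–state pairs.
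- In the *discounted* model, $P$ is $\gamma$ times a stochastic kernel and $H=1/(1-\gamma)$.

For a nonnegative start measure $w$ and a Markov policy $\pi$, the occupancies solve
$$\rho_w^\pi(s')=w(s')+\sum_{s,a}P(s'|s,a)\,\mu_w^\pi(s,a),\qquad \mu_w^\pi(s,a)=\rho_w^\pi(s)\,\pi(a|s).\tag{1}$$
Their total mass does not depend on $\pi$ and is at most $H\|w\|_1$. We omit the subscript when $w=w_0$. The *flows* $\mu^\pi$ form a polytope $\mathcal Q$, and $\rho$ denotes the state marginal of $\mu\in\mathcal Q$. We delete unreachable states, so full-support policies have $\rho>0$.

A population with flow $\mu$ induces the reward
$$r(\mu)(s,a)=R(\mu)(s,a)-\alpha\log\rho(s),\qquad \alpha\ge0 .$$
Here $R:\mathcal Q\to[0,G]^{S\times A}$ is continuous and *monotone*: $\langle R(\mu)-R(\mu'),\mu'-\mu\rangle\ge0$. When $\alpha>0$ we use the layered model and require $\rho>0$. The *exploitability* of $\mu$ is
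$$\mathrm{Exp}(\mu)=\max_{\mu'\in\mathcal Q}\langle r(\mu),\mu'-\mu\rangle,$$
and $\mu^*$ is an *equilibrium* if $\mathrm{Exp}(\mu^*)=0$. Equilibria exist. For $\alpha>0$ they share one state marginal $\rho^*$, with $\rho^*_{\min}:=\min_s\rho^*(s)>0$ (Appendix A).

**Assumption 1 (Cocoercivity).** There is $\beta\ge0$ such that, wherever $r$ is defined,
$$\|R(\mu)-R(\mu')\|_\infty^2\le\beta\,\langle r(\mu)-r(\mu'),\mu'-\mu\rangle .$$

The inner product on the right is at least $\alpha J(\rho,\rho')$, where $J(\rho,\rho')=\langle\rho-\rho',\log\rho-\log\rho'\rangle$ is the symmetrized KL divergence. Crowd aversion therefore makes the assumption automatic for Lipschitz interactions. If $\|R(\mu)-R(\mu')\|_\infty$ is at most $L$ times the largest $\ell_1$ distance between $\rho$ and $\rho'$ on a layer, Pinsker's inequality gives $\beta=L^2/\alpha$. For $\alpha=0$ some condition beyond monotonicity is needed, since multiplicative weights fail to converge in zero-sum games [2].

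We fix an equilibrium $\mu^*$, put $r^*=r(\mu^*)$, and measure the error by
$$\mathcal E(\mu):=\langle r(\mu),\mu^*-\mu\rangle=\underbrace{\langle r^*,\mu^*-\mu\rangle}_{\ge0}+\underbrace{\langle r(\mu)-r^*,\mu^*-\mu\rangle}_{\ge\alpha J(\rho,\rho^*)} .\tag{2}$$
The first term is the suboptimality of $\mu$ against the equilibrium crowd. The second controls the distance between the flows.

### 3.2 The algorithm

> **Algorithm 1 (OMD [21]).** Let $\pi_0$ be uniform. For $k=0,1,\dots$:
> 1. Compute $\mu_k=\mu^{\pi_k}$, its state marginal $\rho_k$, and $r_k=r(\mu_k)$.
> 2. Compute the value functions $Q_k,V_k$ of $\pi_k$ for the reward $r_k$.
> 3. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\eta Q_k(s,a))$.

If $r$ is the gradient of a utility, this is NPG with the tabular softmax parametrization. Adding a constant to $R$ does not change the iterates. We write $\mathcal E_k=\mathcal E(\mu_k)$.

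## 4 OMD is Mirror Descent with a State Penalty

For nonnegative vectors let $\mathrm{KL}(x\|y)=\sum_i\varphi(x_i,y_i)$, where $\varphi(x,y)=x\log(x/y)-x+y$. The Bregman divergence of the negative conditional entropy is
$$D_w(\pi'\|\pi)=\sum_s\rho_w^{\pi'}(s)\,\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

**Lemma 1 (Relative smoothness; cf. [17]).** For all $w\ge0$, all $\pi'$ and all full-support $\pi$,
$$\mathrm{KL}(\rho_w^{\pi'}\|\rho_w^\pi)\le\mathrm{KL}(\mu_w^{\pi'}\|\mu_w^\pi)\le H\,D_w(\pi'\|\pi).$$

The proof is in Appendix B. Define
$$z_k(s)=\log\sum_a\pi_k(a|s)\,e^{\eta(Q_k(s,a)-V_k(s))},$$
which is nonnegative by Jensen's inequality.

**Proposition 1 (Penalty and restart).** Fix a comparator policy $\pi^c$ with flow $\mu^c$ and state marginal $\rho^c$. Put $D_k=D(\pi^c\|\pi_k)$, and let $\nu_k=\mu^{\pi_k}_{\rho^c}$ be the occupancy of $\pi_k$ started from $\rho^c$. Then
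$$\eta\langle r_k,\mu^c-\mu_k\rangle=D_k-D_{k+1}+\langle\rho^c,z_k\rangle,\tag{3}$$
$$\langle\rho^c,z_k\rangle\le\eta\langle r_k,\nu_{k+1}-\nu_k\rangle-\tfrac1H\mathrm{KL}(\nu_{k+1}\|\nu_k).\tag{4}$$

*Proof.* Equation (1) gives the performance difference identity [11],
$$\langle r_k,\mu_w^\pi-\mu_w^{\pi_k}\rangle=\langle\mu_w^\pi,Q_k-V_k\rangle .$$
Substituting $\eta(Q_k-V_k)=\log(\pi_{k+1}/\pi_k)+z_k$ yields
$$\eta\langle r_k,\mu_w^\pi-\mu_w^{\pi_k}\rangle=D_w(\pi\|\pi_k)-D_w(\pi\|\pi_{k+1})+\langle\rho_w^\pi,z_k\rangle.\tag{5}$$
Taking $(w,\pi)=(w_0,\pi^c)$ gives (3). For (4), take $(w,\pi)=(\rho^c,\pi_{k+1})$ and use $\rho_w^\pi\ge w$, $z_k\ge0$ and Lemma 1. ∎

By (5), $\pi_{k+1}$ maximizes $\langle\eta r_k-z_k,\mu^\pi\rangle-D(\pi\|\pi_k)$. OMD is thus mirror descent on $\mathcal Q$ for the penalized reward $r_k-z_k/\eta$. The usual estimate $z_k=O(\eta^2)$ needs bounded rewards and leaves an error of order $\eta$. Inequality (4) does better, because any fixed part of the reward telescopes.

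## 5 Equilibrium Computation via OMD

### 5.1 Convergence with a constant step size

**Proposition 2 (Logarithmic crowd aversion).** Let $\alpha>0$ and let Assumption 1 hold. Choose $\delta\in(0,1]$, put $\Lambda=\log(24S^2A/\delta)$, and let
$$0<\eta\le\frac1{36H^3(\beta+G+\alpha\Lambda^2)} .$$
Then for every $K\ge1$,
$$\frac1K\sum_{k<K}\mathcal E_k\le\frac{3H\log A}{\eta K}+\alpha\delta .\tag{6}$$
If $\delta\le\rho^*_{\min}$, the term $\alpha\delta$ can be dropped. In that case $\pi_k$ converges to an equilibrium policy and $\mathrm{Exp}(\mu_k)\to0$.

With $\delta=1/K$ and the largest admissible step, the bound is
$$O\!\left(\frac{H^4\big(\beta+G+\alpha\log^2(SAK)\big)\log A}{K}\right),$$
however small the equilibrium masses are. For convergence of the whole sequence, $\rho^*_{\min}$ enters the step size only through its logarithm. Appendix A bounds this logarithm in terms of the model.

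**Proposition 3 (Bounded rewards).** Let $\alpha=0$, in either model, and let Assumption 1 hold. If $\eta\beta H^3\le1$, then for every $K\ge1$,
$$\frac1K\sum_{k<K}\mathcal E_k\le\frac2K\Big(\frac{H\log A}\eta+GH^2\Big).\tag{7}$$
Moreover, $\mu_k$ converges to an equilibrium and $\mathrm{Exp}(\mu_k)\to0$.

The order $1/(\eta K)$ in (7) cannot be improved. In a one-step problem with two actions whose rewards differ by $1/(\eta K)$, we have $\mathcal E_k\ge1/(4\eta K)$ for all $k\le K$.

For affine interactions we also obtain rates for the exploitability of the averaged flow $\bar\mu_K=\frac1K\sum_{k<K}\mu_k$.

**Proposition 4 (Exploitability).** Let $R$ be affine.

1. Under the conditions of Proposition 3, $\mathrm{Exp}(\bar\mu_K)$ is at most the right side of (7).
2. Under those of Proposition 2 with $\delta\le\rho^*_{\min}$, we have $\mathrm{Exp}(\bar\mu_K)\le4H\log A/(\eta\rho^*_{\min}K)$.
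3. Let $\alpha>0$, $B=G+\alpha\log(24S^2A)$ and $\eta\le1/(8H^3B)$. Then, even without Assumption 1,
$$\mathrm{Exp}(\bar\mu_K)\le\frac{3H\log A}{\eta K}+9\eta H^4B^2 .$$

For $K\ge22H^3\log A$, optimizing $\eta$ in part 3 gives $11H^{5/2}B\sqrt{(\log A)/K}$. This bound does not involve $\rho^*_{\min}$. Propositions 2–4 are proved in Appendix C.

### 5.2 Natural policy gradient for concave utilities

**Proposition 5 (Last iterate).** Let $\Phi$ be concave on an open convex set containing $\mathcal Q$, with $\|\nabla\Phi(x)-\nabla\Phi(y)\|_\infty\le\beta\|x-y\|_1$. Put $R=\nabla\Phi$ and
$$F(\mu)=\Phi(\mu)-\alpha\langle\rho,\log\rho\rangle .$$
Then Assumption 1 holds. For $\eta$ as in Proposition 2 or 3, the gap $\max_{\mathcal Q}F-F(\mu_K)$ is at most the right side of (6) or (7), respectively.

*Proof.* Suppose first that $\Phi$ is $C^2$. Let $C$ be the average of $-\nabla^2\Phi$ on the segment $[\mu,\mu']$ and let $d=\mu'-\mu$, so that $R(\mu)-R(\mu')=Cd$. The matrix $C$ is positive semidefinite with diagonal entries at most $\beta$. Cauchy–Schwarz gives $(Cd)_i^2\le\beta\,d^\top Cd$, which implies Assumption 1. The general case follows by mollification.

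Next put $D'=D(\pi_{k+1}\|\pi_k)$. By (5), $\langle r_k,\mu_{k+1}-\mu_k\rangle\ge D'/\eta$. Smoothness, Pinsker's inequality and Lemma 1 then give
$$\begin{aligned}F(\mu_{k+1})-F(\mu_k)&\ge D'/\eta-\tfrac\beta2\|\mu_{k+1}-\mu_k\|_1^2-\alpha\,\mathrm{KL}(\rho_{k+1}\|\rho_k)\\&\ge(1/\eta-\beta H^2-\alpha H)\,D'\ge0 .\end{aligned}$$
By concavity, $\mu^*$ maximizes $F$ and $F(\mu^*)-F(\mu_k)\le\mathcal E_k$. The gaps are nonincreasing, so the last is at most their average. ∎

### 5.3 Relative smoothness alone is not enough

Both terms of $F$ above are smooth relative to entropy. For mirror descent on $\mathcal Q$, this property already implies an $O(1/K)$ rate, by Lemma 1 and [16]. For Algorithm 1 it does not even imply convergence to the optimum.

**Proposition 6 (Failure under relative smoothness).** For every $\eta\in(0,1]$ there are a layered model with $H=2$ and a continuous concave $F$ on $\mathcal Q$ with the following properties. At positive flows, $\|\nabla F\|_\infty\le2$ and
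$$F(\mu')\ge F(\mu)+\langle\nabla F(\mu),\mu'-\mu\rangle-\mathrm{KL}(\mu'\|\mu).\tag{8}$$
Yet Algorithm 1 with $r=\nabla F$ satisfies $\lim_kF(\mu_k)\le\max_{\mathcal Q}F-\eta/50$.

In the construction (Appendix D), the reward alternates inside a branch whose mass tends to zero. The penalty $z_k$ stays large there and hides the value of the branch.

## 6 Examples

**Crowd motion and chasing.** Crowd-motion games with a fixed reward plus logarithmic aversion [21, 22] have $\beta=0$. In the chasing game of [21], population $i\in\{1,\dots,n\}$ receives
$$-\log\rho^i(x)+\sum_jc_{ij}(x)\rho^j(x),\qquad c_{ij}=-c_{ji}.$$
This is a single game on the disjoint union of the $n$ state spaces, and in general it has no potential. Its interaction is affine, monotone by antisymmetry, and Lipschitz with $L=n\max|c_{ij}|$. Propositions 2 and 4 apply to both families.

**Maximum-entropy exploration.** Take $R=0$, $\alpha=1$ and $\delta=1/K$. By Proposition 5, NPG on the unsmoothed state entropy reaches a last-iterate gap of $O(H^4\log A\,\log^2(SAK)/K)$.

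**Discounted utilities.** Let $f$ be a concave function of the normalized occupancy $d=(1-\gamma)\mu$, smooth with constant $\beta_f$ in the sense of Proposition 5. Suppose its gradient entries lie in an interval of length $G$. Applying that proposition to $\Phi(\mu)=Hf(\mu/H)$ gives, for $\eta\le(1-\gamma)^2/\beta_f$,
$$\max f-f(d_K)\le\frac2K\Big(\frac{\log A}\eta+\frac G{1-\gamma}\Big).$$
Up to normalization and the factor 2, this is the bound of [1] for linear rewards.

## 7 Conclusion

Discrete-time OMD converges with a constant step size in finite-horizon games with logarithmic crowd aversion and monotone Lipschitz interactions. NPG keeps its dimension-free rate for smooth concave utilities, but not for all relatively smooth ones. Our results assume exact policy evaluation and dynamics that do not depend on the population. Without a potential, the rates are for averages and last-iterate convergence is asymptotic. We do not claim that the powers of $H$ are optimal.

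# Appendix

## A Notation and conventions

A function of states is paired with a state–action measure through its state marginal. We write $x\vee y=\max(x,y)$ and $x_+=x\vee0$. We use Pinsker's inequality for vectors of equal mass $m$, and the Fenchel inequality for $\varphi$:
$$\|x-y\|_1^2\le2m\,\mathrm{KL}(x\|y),\qquad xu\le\varphi(x,y)+y(e^u-1).\tag{9}$$

*Existence and uniqueness.* By Kakutani's theorem, the correspondence
$$\mu\mapsto\arg\max_{\mu'\in\mathcal Q}\big\{\langle R(\mu),\mu'\rangle-\alpha\langle\rho',\log\rho'\rangle\big\}$$
has a fixed point $\mu^*$. If $\alpha>0$, the infinite slope of the entropy at zero forces $\rho^*>0$. First-order optimality shows that $\mu^*$ is an equilibrium. Adding the equilibrium conditions of two equilibria gives $\alpha J\le0$ between their marginals, so $\rho^*$ is unique when $\alpha>0$.

*A bound on $\rho^*_{\min}$.* Let $\alpha>0$ and $p_{\min}=\min_s\max_\pi\rho^\pi(s)$. We have $r^*\ge0$, and $\langle r^*,\mu\rangle\le\langle r^*,\mu^*\rangle\le H(G+\alpha\log S)$ for all $\mu\in\mathcal Q$. Hence
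$$\log(1/\rho^*_{\min})\le H(G/\alpha+\log S)/p_{\min}.$$

## B Relative smoothness for arbitrary start measures

*Proof of Lemma 1.* Let $\ell(s)=H-h+1$ on layer $h$, or $\ell\equiv H$ in the discounted model. Then $1\le\ell\le H$ and $\sum_{s'}P(s'|s,a)\ell(s')=\ell(s)-1$. Write $\rho',\mu'$ and $\rho,\mu$ for the occupancies of $\pi'$ and $\pi$ from $w$. All divergences below are finite because $\pi$ has full support. The chain rule reads
$$\sum_a\varphi\big(\mu'(s,a),\mu(s,a)\big)=\varphi\big(\rho'(s),\rho(s)\big)+\rho'(s)\,\mathrm{KL}\big(\pi'(\cdot|s)\|\pi(\cdot|s)\big).$$
The function $\varphi$ is convex and positively homogeneous, and it vanishes on the diagonal. So (1) gives
$$\varphi\big(\rho'(s'),\rho(s')\big)\le\sum_{s,a}P(s'|s,a)\,\varphi\big(\mu'(s,a),\mu(s,a)\big).$$
Multiply by $\ell(s')$, sum over $s'$, and insert the chain rule. After cancelling $\sum_s(\ell(s)-1)\varphi(\rho'(s),\rho(s))$, we obtain $\mathrm{KL}(\rho'\|\rho)\le(H-1)D_w(\pi'\|\pi)$. Finally, the chain rule gives $\mathrm{KL}(\mu'\|\mu)=\mathrm{KL}(\rho'\|\rho)+D_w(\pi'\|\pi)$. ∎

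## C OMD converges to equilibrium

We first treat bounded rewards, then control the rare states, and then combine the two arguments. Convergence of the iterates and the exploitability bounds come last.

For a comparator as in Proposition 1 and a vector $e$, put
$$\Delta_k(e)=\eta\langle e,\nu_{k+1}-\nu_k\rangle-\tfrac1H\mathrm{KL}(\nu_{k+1}\|\nu_k),\qquad \mathrm{Reg}_K=\sum_{k<K}\langle r_k,\mu^c-\mu_k\rangle .$$
Since $D_0\le H\log A$, summing (3) and (4) gives
$$\eta\,\mathrm{Reg}_K+D_K\le H\log A+\sum_{k<K}\Delta_k(r_k).\tag{10}$$
All $\nu_k$ have the same mass, at most $H^2$. Pinsker's inequality therefore gives
$$\Delta_k(e)\le\max_{t\ge0}\Big\{\eta\|e\|_\infty t-\frac{t^2}{2H^3}\Big\}=\tfrac12\eta^2H^3\|e\|_\infty^2 .\tag{11}$$
Applying the Fenchel inequality in (9) coordinatewise with $u=\eta He$, and using $\exp(u)-1-u\le u^2$ for $|u|\le1$, gives
$$\Delta_k(e)\le\eta^2H\langle\nu_k,e^2\rangle\qquad\text{if }\eta H\|e\|_\infty\le1 .\tag{12}$$

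### C.1 Bounded rewards

*Proof of (7).* Write $r_k=r^*+(r_k-r^*)$ in (10). The contribution of $r^*$ telescopes to $\eta\langle r^*,\nu_K-\nu_0\rangle\le\eta GH^2$. By Assumption 1 and (2), $\|r_k-r^*\|_\infty^2\le\beta\mathcal E_k$. So (11) gives $\Delta_k(r_k-r^*)\le\eta\mathcal E_k/2$. For every comparator we conclude that
$$\eta\,\mathrm{Reg}_K+D_K\le H\log A+\eta GH^2+\frac\eta2\sum_{k<K}\mathcal E_k .\tag{13}$$
For $\mu^c=\mu^*$ we have $\mathrm{Reg}_K=\sum_{k<K}\mathcal E_k$. This proves (7) and shows that $D_K$ is bounded. ∎

### C.2 Rare states gain mass slowly

Let $\alpha>0$, $\delta\in(0,1]$ and $\Lambda=\log(24S^2A/\delta)$. Put
$$\sigma=e^{-\Lambda},\qquad B=G+\alpha\Lambda,\qquad\theta=\eta\alpha H^2,\qquad\kappa=4\eta H^2B .$$
In this subsection we assume only that $\eta\le1/(8H^3B)$. This gives $\kappa\le1/(2H)$ and $\theta\le\theta\Lambda\le\kappa/4\le1/8$.

Let $N_k=-\log\rho_k\ge0$ and $\tau_k=(N_k-\Lambda)_+$. For the analysis we split the reward into a bounded part and a tail:
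$$r_k=\bar r_k+\alpha\tau_k,\qquad \bar r_k=R(\mu_k)-\alpha\log(\rho_k\vee\sigma)\in[0,B].$$

**Lemma 2 (Slow growth).** At every state, $\tau_k-\tau_{k+1}\le\kappa\,(N_{k+1}-\Lambda+2)_+$.

*Proof.* Fix $(s,a)$. Let $p$ be the law of the state in the same or a later layer, given $(s,a)$, under $\pi_k$. Then $\rho_k(x)\ge\mu_k(s,a)p(x)$, and $p$ has entropy at most $\log S$. Hence $\langle p,N_k\rangle\le\log(S/\mu_k(s,a))$. Summing over layers,
$$Q_k(s,a)\le HG+\alpha H\log\big(S/\mu_k(s,a)\big).$$
Since $V_k\ge0$ and $z_k\ge0$, we have $\pi_{k+1}/\pi_k\le\exp(\eta Q_k)$. The likelihood ratio of a trajectory under $\pi_{k+1}$ and $\pi_k$ is therefore at most $e^{\eta H^2G}Y^\theta$, where
$$Y=\prod_{h=1}^H\Big(\frac S{\mu_k(s_h,a_h)}\Big)^{1/H}\le\frac1H\sum_{h=1}^H\frac S{\mu_k(s_h,a_h)} .$$
In particular $\mathbb E_{\pi_k}Y\le S^2A\le e^\Lambda$. Hölder's inequality, applied to the event of visiting $x$, gives
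$$\rho_{k+1}(x)\le e^{\eta H^2G+\theta\Lambda}\rho_k(x)^{1-\theta}=e^{\kappa/4}\rho_k(x)^{1-\theta}.$$
Taking logarithms and using $N_{k+1}\le\tau_{k+1}+\Lambda$,
$$(1-\theta)(N_k-N_{k+1})\le\theta N_{k+1}+\kappa/4\le\tfrac\kappa4(\tau_{k+1}+2).$$
Thus $N_k-N_{k+1}\le\kappa(\tau_{k+1}+1)$. If $N_{k+1}<\Lambda-1$, this forces $\tau_k=\tau_{k+1}=0$. Otherwise
$$\tau_k-\tau_{k+1}\le\kappa(\tau_{k+1}+1)\le\kappa(N_{k+1}-\Lambda+2).\qquad∎$$

**Lemma 3 (Tail of the restarted occupancy).** For every comparator,
$$T_k:=\langle\nu_k,(N_k-\Lambda+2)_+\rangle\le H\big(\mathrm{KL}(\rho^c\|\rho_k)+\delta/3\big).$$

*Proof.* The state marginal of $\nu_k$ is $\sum_s\rho^c(s)\sum_tp_{s,t}$. Here $p_{s,t}$ is the law in layer $t$ when $\pi_k$ starts at $s$, and $t$ takes at most $H$ values. We have $\rho_k(x)\ge\rho_k(s)p_{s,t}(x)$. With $\zeta=e^2\sigma S$, Jensen's inequality gives
$$\langle p_{s,t},(N_k-\Lambda+2)_+\rangle\le\sum_{x:\,p_{s,t}(x)>0}p_{s,t}(x)\log\Big(1+\frac{e^2\sigma}{\rho_k(s)p_{s,t}(x)}\Big)\le\log\Big(1+\frac\zeta{\rho_k(s)}\Big).$$
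By (9),
$$\rho^c(s)\log\big(1+\zeta/\rho_k(s)\big)\le\varphi\big(\rho^c(s),\rho_k(s)\big)+\zeta .$$
Sum over $s$ and $t$, and use $S\zeta=e^2\delta/(24A)\le\delta/3$. ∎

Summation by parts and Lemma 2 now give
$$\sum_{k<K}\langle\tau_k,\nu_{k+1}-\nu_k\rangle\le\sum_{k<K}\langle\tau_k-\tau_{k+1},\nu_{k+1}\rangle+\langle\tau_K,\nu_K\rangle\le\kappa\sum_{k<K}T_k+2T_K .$$
By Lemmas 3 and 1,
$$2\eta\alpha T_K\le2\theta D_K+\tfrac23\eta\alpha H\le\tfrac12D_K+\tfrac18 .$$
Substituting into (10), we obtain for every comparator
$$\eta\,\mathrm{Reg}_K+\tfrac12D_K\le H\log A+\tfrac18+\sum_{k<K}\Delta_k(\bar r_k)+\eta\kappa\sum_{k<K}\alpha T_k .\tag{14}$$

### C.3 Logarithmic crowd aversion

*Proof of (6).* The step size satisfies the condition of C.2. Take $\mu^c=\mu^*$ and write $J_k=J(\rho_k,\rho^*)$, so that $\alpha J_k\le\mathcal E_k$. Let $\delta'=0$ if $\delta\le\rho^*_{\min}$, and $\delta'=\delta$ otherwise. We bound both sums in (14) in terms of $\sum_k\mathcal E_k$.

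*Step 1: the uncovered mass is small.* Put $b_k=(\rho^*-2\rho_k)_+$. For $t\ge1$ we have $(t-1)\log t\ge(t-1)^2/t\ge t-2$. Applying this with $t=\rho^*(s)/\rho_k(s)$ gives
$$\|b_k\|_1\le J_k.\tag{15}$$
Started from $\rho_k$, the policy $\pi_k$ has state occupancy $h\rho_k$ on layer $h$. Since $\rho^*\le2\rho_k+b_k$, the state marginal of $\nu_k$ is at most $2H\rho_k$ plus a measure of mass at most $HJ_k$.

*Step 2: the bounded part.* Let $\bar r^*=R(\mu^*)-\alpha\log(\rho^*\vee\sigma)\in[0,B]$. Then
$$\bar r_k-\bar r^*=R(\mu_k)-R(\mu^*)+\alpha g_k,\qquad g_k=\log\frac{\rho^*\vee\sigma}{\rho_k\vee\sigma}.$$
The contribution of $\bar r^*$ to $\sum_k\Delta_k(\bar r_k)$ telescopes to at most $\eta BH^2\le1/36$.

Put $u=\log(\rho^*/\rho_k)$. Then $|g_k|\le\min(|u|,\Lambda)$ and $J_k=\langle\rho_k,u(e^u-1)\rangle$. The quantity $u(e^u-1)$ is at least $u^2/2$ for $u\ge-1$, and at least $|u|/2$ for $u<-1$. Hence $\langle\rho_k,g_k^2\rangle\le2\Lambda J_k$. Step 1 now gives
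$$\langle\nu_k,g_k^2\rangle\le4H\Lambda J_k+H\Lambda^2J_k\le5H\Lambda^2J_k .$$
We have $\eta H\|\bar r_k-\bar r^*\|_\infty\le\eta HB\le1$, so (12) and Assumption 1 yield
$$\Delta_k(\bar r_k-\bar r^*)\le\eta^2H\big(2H^2\beta\mathcal E_k+10\alpha^2H\Lambda^2J_k\big)\le\eta^2H^3(2\beta+10\alpha\Lambda^2)\,\mathcal E_k .\tag{16}$$

*Step 3: the tail.* Lemma 3 gives $T_k\le H(J_k+\delta/3)$. Suppose that $\delta\le\rho^*_{\min}$ and $T_k>0$. Then some state has $\rho_k(x)<e^2\sigma\le\delta/3$, and (15) gives $J_k\ge\delta/3$. In all cases, therefore, $\alpha T_k\le2H\mathcal E_k+H\alpha\delta'/3$. Since $\kappa H\le1/2$,
$$\eta\kappa\alpha T_k\le8\eta^2H^3B\,\mathcal E_k+\tfrac12\eta\alpha\delta' .\tag{17}$$

The coefficients of $\mathcal E_k$ in (16) and (17) add up to at most $18\eta^2H^3(\beta+G+\alpha\Lambda^2)\le\eta/2$. Insert both bounds into (14), rearrange, and use $2(\frac18+\frac1{36})\le H\log A$. The result is
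$$\eta\sum_{k<K}\mathcal E_k+D_K\le3H\log A+\eta\alpha\delta'K .\tag{18}$$
This proves (6), and the version without $\alpha\delta$ when $\delta\le\rho^*_{\min}$. ∎

### C.4 Convergence of the iterates

Assume the conditions of Proposition 3, or those of Proposition 2 with $\delta\le\rho^*_{\min}$. By (13) or (18), for every equilibrium comparator the sum $\sum_k\mathcal E_k$ is finite and $D_k$ is bounded. By (3), the nonnegative series $\sum_k\langle\rho^*,z_k\rangle$ is then finite. Using (3) again, $D_k$ converges.

Both terms in (2) tend to zero along the iterates. So $R(\mu_k)\to R(\mu^*)$ by Assumption 1, and $\rho_k\to\rho^*$ if $\alpha>0$. Thus $r_k\to r^*$. Together with $\langle r^*,\mu^*-\mu_k\rangle\to0$, this gives $\mathrm{Exp}(\mu_k)\to0$.

Let $\pi^\infty$ be a limit point of $(\pi_k)$. Its flow $\mu^\infty$ is an equilibrium by continuity, so $D(\pi^\infty\|\pi_k)$ converges. This sequence tends to zero along a subsequence, so its limit is zero. Lemma 1 gives $\mu_k\to\mu^\infty$. If $\alpha>0$, the limit has a positive state marginal, and hence $\pi_k\to\pi^\infty$. This completes the proofs of Propositions 2 and 3. ∎

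### C.5 Exploitability

*Proof of Proposition 4.* For affine monotone $R$, the map
$$\mu\mapsto\langle r(\mu),\mu^c-\mu\rangle=\langle R(\mu),\mu^c\rangle-\langle R(\mu),\mu\rangle-\alpha\langle\rho^c,\log\rho\rangle+\alpha\langle\rho,\log\rho\rangle$$
is convex term by term. Hence $\mathrm{Exp}(\bar\mu_K)\le\max_{\mu^c}\mathrm{Reg}_K/K$.

Part 1 follows from (13) and (7).

For part 2, (3) and (18) give $\sum_k\langle\rho^*,z_k\rangle\le3H\log A$. Every comparator has $\rho^c\le\rho^*/\rho^*_{\min}$. So (3) gives $\eta\,\mathrm{Reg}_K\le4H\log A/\rho^*_{\min}$.

For part 3, use (14) with $\delta=1$. By (11), $\Delta_k(\bar r_k)\le\eta^2H^3B^2/2$. Moreover,
$$\alpha\,\mathrm{KL}(\rho^c\|\rho_k)\le\alpha\langle\rho^c,N_k\rangle\le\langle r_k,\mu^c\rangle,\qquad\langle r_k,\mu_k\rangle\le H(G+\alpha\log S).$$
Lemma 3 then gives $\alpha T_k\le H\big(\langle r_k,\mu^c-\mu_k\rangle+HB\big)$. Consequently
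$$(1-\kappa H)\,\eta\,\mathrm{Reg}_K\le H\log A+\tfrac18+\tfrac92\eta^2H^4B^2K .$$
The claim follows from $\kappa H\le1/2$. ∎

## D A relatively smooth utility on which NPG fails

*Proof of Proposition 6.* We prescribe a sequence of rewards, and then construct a utility whose gradients along the resulting iterates are these rewards.

*The model.* There are $4n+2$ actions, with $n$ chosen below. At the root, $2n$ actions are *idle*, $2n$ are *clock* actions, and two *enter* a state $s_1$. Idle and clock actions lead to a state with zero reward. At $s_1$, half of the actions are *steady* and half are *alternating*. Let $c$, $m$ and $m'$ be the total masses of the clock, alternating and steady actions.

Put $\varepsilon=\frac1{20}\tanh(\eta/2)\in[\eta/50,\,1/40]$. We will take $F=\varepsilon m'+f(c,m)$, with the gradient of $f$ at iteration $k$ equal to
$$p_k=-\varepsilon-\frac{\varepsilon\eta}{4(k+1)},\qquad q_k=\varepsilon+(-1)^k .$$

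*The iterates.* Under these rewards, the log-odds of alternating against steady are $0,\eta,0,\eta,\dots$. So $V_k(s_1)$ equals $\varepsilon+\frac12$ for even $k$ and $-9\varepsilon-\frac12$ for odd $k$. At the root, the odds of clock and of enter against idle are
$$C_k=\exp\Big(\eta\sum_{j<k}p_j\Big)\in[e^{-2\varepsilon\eta k},1],\qquad E_k=\frac1n\exp\Big(\eta\sum_{j<k}V_j(s_1)\Big)\le\frac1ne^{1-4\varepsilon\eta k}.$$
Thus $c_k=C_k/(1+C_k+E_k)\to0$ and $m_k,m'_k\le E_k\to0$.

*A concave interpolant.* Let $t_k=e^{p_k}C_k/(1+C_k)$, which does not depend on $n$. For $C\le1$, the derivative of $\log\frac C{1+C}$ with respect to $\log C$ is at least $\frac12$. Hence $t_{k+1}\le e^{-\varepsilon\eta/4}t_k$, and also $t_k\ge\frac14e^{-2\varepsilon\eta k}$. Put $u_k=1-e^{-p_k}$ and $v_k=1-e^{-q_k}$. Then
$$u_{k+1}-u_k\ge p_{k+1}-p_k=\frac{\varepsilon\eta}{4(k+1)(k+2)} .$$
Define affine functions $L_k(y)=\lambda_k+u_ky_1+v_ky_2$ by $\lambda_0=0$ and
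$$L_{k+1}(t,0)-L_k(t,0)=(u_{k+1}-u_k)\Big(t-\frac{t_k+t_{k+1}}2\Big).$$
Their slopes and intercepts are bounded. The sequence $j\mapsto L_j(t_k,0)$ decreases until $j=k$ and increases afterwards. By the bounds above, there is $\chi>0$ depending only on $\eta$ such that
$$L_j(t_k,0)-L_k(t_k,0)\ge\chi e^{-3\varepsilon\eta k}\qquad\text{for all }j\ne k .$$
The point $y^k=(c_ke^{p_k},m_ke^{q_k})$ lies within $O(e^{-4\varepsilon\eta k}/n)$ of $(t_k,0)$. For $n$ large enough, $L_k$ is therefore the smallest of the $L_j$ at $y^k$, for every $k$. The concave function $f_0=\inf_jL_j$ thus has the supergradient $(u_k,v_k)$ at $y^k$. All its supergradients lie in $[1-e^2,\,1-e^{-2}]^2$.

*Smoothing.* For $x\in(0,\infty)^2$, take the Bregman envelope (cf. [4])
$$f(x)=\max_{y>0}\big\{f_0(y)-\mathrm{KL}(x\|y)\big\}.$$
It is concave because KL is jointly convex. The slopes of $f_0$ are bounded and stay below 1, so the maximum is attained. A point $y$ is a maximizer exactly when $(1-x_i/y_i)_i$ is a supergradient of $f_0$ at $y$. In particular $|\log(y_i/x_i)|\le2$. Using the same $y$ at another point $x'$ gives
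$$f(x')\ge f(x)+\langle\log(y/x),x'-x\rangle-\mathrm{KL}(x'\|x).\tag{19}$$
A concave function touched from below by a differentiable one is differentiable at the point of contact. So $\nabla f(x)=\log(y/x)\in[-2,2]^2$, and $f$ extends continuously to the closed quadrant. Merging or dropping coordinates does not increase KL, so (19) implies (8).

At $x=(c_k,m_k)$, the point $y^k$ is a maximizer, and hence $\nabla f(c_k,m_k)=(p_k,q_k)$. By induction, Algorithm 1 follows the prescribed iterates, so $F(\mu_k)\to f(0,0)$. The policy that enters and then plays a steady action has value $f(0,0)+\varepsilon$. ∎
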